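\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, array, hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{A remark on the equivalent prediction error of pseudo-linear regression algorithms: a proof by substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a 2018 article on the bias distribution of pseudo-linear regression (PLR) algorithms, B.~Vau and H.~Bourl\`es introduced a signal called the equivalent prediction error. Their main theorem gives a formula for it, assuming that the regressor depends on the parameters only through past prediction errors, with a derivative that is independent of the parameters. Their proof, and a second one that they gave in 2026, differentiate signals and filters with respect to the parameters. Under the same assumptions we obtain the theorem by one substitution: the signal is the residual of the linear regression in which past prediction errors are replaced by the noise. The argument covers equation error and output error models, in open and closed loop, whether or not the system is in the model set. The separate assertion that PLR minimizes the variance of this signal is known to fail outside the model set, and we give an exact example.
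\end{abstract}

\section{Introduction}

The frequency-domain bias analysis of prediction error methods \cite{WL,Ljung} starts from the variance that these methods minimize. PLR algorithms solve a correlation equation instead, and offer no such starting point. To supply one, Vau and Bourl\`es \cite{VB18} defined the equivalent prediction error $\eps_E$. Their main result (\cite{VB18}, Theorem~1) is the formula $\eps_E=Q\eps+(1-Q)w$, where $\eps$ is the prediction error, $w$ is the noise term of the model, and $Q$ is a filter determined by the predictor. It assumes that the regressor depends on the parameters only through $\eps$, with a parameter-independent derivative. The proof uses the sensitivity equation of $\eps$, the derivative of $Q$, and two successive differentiations of $\eps_E$, supported by an appendix on calculus in extended Hilbert spaces. In \cite{VB26b} (Theorem~1) the same authors treat the open-loop output error predictor again and add a uniqueness statement. That proof also uses the sensitivity equation and the derivative of $Q$, and ends with an integration over the parameters.

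These steps can all be removed. The assumptions say that the regressor is affine in $\eps$, and inserting this into the formula makes $\eps$ cancel. In section~3 this gives the theorem of \cite{VB18} for all its noise models at once, together with the uniqueness statement of \cite{VB26b}. The version with a fixed regressor filter follows in section~4.

The ingredients have precedents. The substitution is of the kind that yields the classical error equations of PLR (\cite{Landau}, chapters 3 and 4). For the open-loop output error predictor, the affine relation between regressor and error is observed inside the proof in \cite{VB26b}. For particular open-loop predictors, expressions of $\eps_E$ that are affine in the parameters are derived \emph{from} the theorem in \cite{VB19}, (29)--(30), and \cite{VB26b}, (25). Our contribution is to show that the general affine expression can be obtained first, and that it proves the theorem.

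Besides defining $\eps_E$, Lemma~2 of \cite{VB18} asserts that the PLR correlation equation is the stationarity condition for the variance of $\eps_E$. This assertion plays no part in the proof of the main theorem, and it is false in general. Its authors have since restricted it to systems in the model set, crediting X.~Bombois (\cite{VB26b}, footnote~2), and have given an approximate version for small bias \cite{VB26a}. (We know \cite{VB26a} only through its abstract and the account in \cite{VB26b}.) Section~5, which the proof does not need, gives sufficient conditions for PLR to select the minimizer of this variance, and an example where it does not.

\section{Prediction error and regressor of PLR algorithms}

Until section~5, signals vanish at negative times and filters are causal power series in the delay $q^{-1}$, so no stability assumption is needed. The system is
\[
y=Gu+We\quad\text{(equation error model)},\qquad y=Gu+v\quad\text{(output error model)}.
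\]
Here $G=B/A$ is strictly causal, $W=C/A$, the polynomials $A$ and $C$ are monic, $e$ is white noise, and $v$ is a noise uncorrelated with the excitation. In closed loop, $u=r_u-Ky$, where $r_u$ is the excitation and $K=R/S$ with $S$ monic. We write $S_{yp}=(1+GK)^{-1}$ and
\[
w=\begin{cases}
e&\text{for the equation error model,}\\
v&\text{for the open-loop output error model,}\\
S_{yp}v&\text{for the closed-loop output error model.}
\end{cases}
\]
For a fixed parameter vector $\hth\in\mathbb{R}^n$, the predicted output is $\wh y(t+1)=\hth^T\phi(t,\hth)$, and the prediction error is
\begin{equation}\label{pred}
\eps(t+1,\hth)=y(t+1)-\hth^T\phi(t,\hth).
\end{equation}
As in \cite{VB18}, when the system is in the model set, its true parameter vector $\theta$ satisfies $\eps(\cdot,\theta)=w$. This is checked for the usual predictors in section~3.2.

The assumptions of the theorem of \cite{VB18} are the following.
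\begin{itemize}
\item[(H1)] The regressor depends on $\hth$ only through $\eps$. That is, for given data, $\phi(t,\hth)$ is a fixed differentiable function of the samples $\eps(s,\hth)$, $s\le t$.
\item[(H2)] The derivative $L=\partial\phi/\partial(q\eps)$, a column of strictly causal filters, is the same for all $\hth$. In \cite{VB18} this is written $\partial^2\phi/\partial(q\eps)\partial\hth=0$.
\end{itemize}
We put $Q=Q(q^{-1},\hth)=1+\hth^TL$.

\section{Equivalent prediction error of PLR algorithms}

\subsection{Definition and main result}

In \cite{VB18} (Lemma~2), the equivalent prediction error is defined by two conditions.
\begin{itemize}
\item[(C1)] If the system is in the model set, then $\eps_E(\cdot,\theta)=\eps(\cdot,\theta)=w$.
\item[(C2)] The equivalent regressor $\phi_E(t)=-\partial\eps_E(t+1)/\partial\hth$ is independent of $\hth$. In other words, $\eps_E$ is affine in $\hth$.
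\end{itemize}
The theorem of \cite{VB18} is the statement that $Q\eps+(1-Q)w$ satisfies them. They do not single out one signal, since adding $(\theta-\hth)^T\psi$, for any fixed vector signal $\psi$, preserves both. A third condition, which fixes the slope, is imposed in \cite{VB26b}.
\begin{itemize}
\item[(C3)] If the system is in the model set, then $\phi_E(t)=\phi(t,\theta)$.
\end{itemize}

We first restate the assumptions without derivatives.

\begin{lemma}\label{lem}
Under (H1) and (H2), there is a signal $\phi_0$, independent of $\hth$, such that
\begin{equation}\label{aff}
\phi(t,\hth)=\phi_0(t)+L\eps(t+1,\hth).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $t$, both $\phi(t)$ and $L\eps(t+1)$ are functions of finitely many samples of $\eps$, and by (H2) their partial derivatives agree for every $\hth$. These samples are differentiable in $\hth$, by induction on $t$ in \eqref{pred}. The difference thus has zero gradient on $\mathbb{R}^n$, so it is constant.
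\end{proof}

For the usual predictors even this lemma is unnecessary, because \eqref{aff} can be read off the regressor (Table~\ref{t1}).

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $w$ be $e$, $v$ or $S_{yp}v$ according to the noise model. Whether or not the system is in the model set, the signal
\begin{equation}\label{def}
\eps_E(t+1)=Q(q^{-1},\hth)\,\eps(t+1)+\bigl(1-Q(q^{-1},\hth)\bigr)w(t+1)
\end{equation}
satisfies (C1), (C2) and (C3), and
\begin{equation}\label{lin}
\eps_E(t+1)=y(t+1)-\hth^T\phi_E(t),\qquad \phi_E(t)=\phi_0(t)+Lw(t+1).
\end{equation}
If the system is in the model set, no other signal satisfies the three conditions.
\end{theorem}

\begin{proof}
Take $y,\eps,\eps_E,w$ at time $t+1$ and the regressors at time $t$. By \eqref{pred} and \eqref{aff},
\[
\eps_E=\eps+\hth^TL(\eps-w)
=y-\hth^T(\phi_0+L\eps)+\hth^TL(\eps-w)
=y-\hth^T(\phi_0+Lw).
\]
This is \eqref{lin}, and it is affine in $\hth$, which is (C2). If the system is in the model set, then $\eps=w$ at $\hth=\theta$, so \eqref{def} gives (C1) and \eqref{aff} gives (C3). Uniqueness holds because an affine function is determined by its value and slope at one point.
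\end{proof}

Comparing \eqref{lin} with \eqref{pred} and \eqref{aff} explains the formula: $\eps_E$ is the prediction error obtained when the regressor is fed with $w$ in place of $\eps$.

\subsection{Expressions for the usual predictors}

Let $\Lambda=[q^{-1},q^{-2},\dots]^T$, truncated to the length of the parameter block concerned. Put $\wh A=1+\wh a^T\Lambda$, $\wh B=\wh b^T\Lambda$, $\wh G=\wh B/\wh A$ and $\wh S_{yp}=(1+\wh GK)^{-1}$. The open-loop ARMAX predictor has a third block $\wh c$, with $\wh C=1+\wh c^T\Lambda$. The closed-loop one has a third block $\wh h$, and its noise filter is $\wh C=\wh A+K\wh B+\wh h^T\Lambda$. In closed loop the predictor input is $\wh u=r_u-K\wh y$. Table~\ref{t1} follows from the two identities
\[
\wh y=y-\eps,\qquad \wh u=u+K\eps .
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Predictor & Blocks of $\phi(t)$ (signals at $t+1$) & Blocks of $L$ & $Q$\\ \hline
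Open-loop ARX & $-\Lambda y,\ \Lambda u$ & $0,\ 0$ & $1$\\
Open-loop ARMAX & $-\Lambda y,\ \Lambda u,\ \Lambda\eps$ & $0,\ 0,\ \Lambda$ & $\wh C$\\
Open-loop output error & $-\Lambda\wh y,\ \Lambda u$ & $\Lambda,\ 0$ & $\wh A$\\ \hline
Closed-loop ARMAX & $-\Lambda\wh y,\ \Lambda\wh u,\ \Lambda\eps$ & $\Lambda,\ K\Lambda,\ \Lambda$ & $\wh C$\\
Closed-loop output error & $-\Lambda\wh y,\ \Lambda\wh u$ & $\Lambda,\ K\Lambda$ & $\wh A+K\wh B$\\ \hline
\end{tabular}
\caption{The five predictors of \cite{VB18} in the form \eqref{aff}}
\label{t1}
\end{table}

In every row, $\phi_0$ consists of $-\Lambda y$, $\Lambda u$ and possibly a zero block. Hence \eqref{pred} and \eqref{def} become
\begin{equation}\label{arx}
Q\eps=\wh Ay-\wh Bu,\qquad \eps_E=\wh Ay-\wh Bu+(1-Q)w .
\end{equation}
At the true parameters, $Ay-Bu$ is $Ce$ or $Av$, which equals $Qw$ in each row. Since $Q$ is monic, it is invertible, and this confirms that $\eps(\cdot,\theta)=w$.

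Let $\eta$ denote $We$ or $v$. In closed loop, $y=S_{yp}(Gr_u+\eta)$ and $u=S_{yp}(r_u-K\eta)$, so
\[
\wh Ay-\wh Bu=\wh A(G-\wh G)S_{yp}r_u+(\wh A+K\wh B)S_{yp}\eta .
\]
The open loop is the case $K=0$, $r_u=u$. Inserting this in \eqref{arx} gives Table~\ref{t2}, which agrees with Table~2 of \cite{VB18}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Predictor & $\eps_E$\\ \hline
Open-loop ARX & $\wh A(G-\wh G)u+(\wh AW-1)e+e$\\
Open-loop ARMAX & $\wh A(G-\wh G)u+(\wh AW-\wh C)e+e$\\
Open-loop output error & $\wh A(G-\wh G)u+v$\\ \hline
Closed-loop ARMAX & $\wh A(G-\wh G)S_{yp}r_u+(\wh AWS_{yp}\wh S_{yp}^{-1}-\wh C)e+e$\\
Closed-loop output error & $\wh A(G-\wh G)S_{yp}r_u+S_{yp}v$\\ \hline
\end{tabular}
\caption{Equivalent prediction errors of the five predictors}
\label{t2}
\end{table}

\section{Equivalent prediction error with regressor filtering}

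Suppose that the adaptation uses $\phi_f=\phi/Q_f$, where $Q_f$ is a ratio of monic polynomials that does not depend on $\hth$. Theorem~2 of \cite{VB18} then needs no separate computation.

\begin{theorem}
Under (H1) and (H2), the signal
\[
\eps_{Ef}=\frac{Q}{Q_f}\,\eps+\Bigl(1-\frac{Q}{Q_f}\Bigr)w
\]
satisfies (C1) and (C2), with equivalent regressor $\phi_E/Q_f$.
\end{theorem}

\begin{proof}
By \eqref{def}, $\eps_{Ef}=w+Q_f^{-1}(\eps_E-w)$. By Theorem~\ref{main}, this is affine in $\hth$ with slope $-\phi_E/Q_f$, and it equals $w$ at $\hth=\theta$ when the system is in the model set.
\end{proof}

\section{Variance of the equivalent prediction error and limit model}

We now work in steady state. Assume \eqref{aff}, with $L$ stable (absolutely summable impulse response) and $y,\phi_0,w$ jointly stationary with finite variance. Let $D$ be the set of $\hth$ for which $1/Q$ is stable, and for $\hth\in D$ let $\eps$ be the stationary solution of \eqref{pred} and \eqref{aff}. The proof of Theorem~\ref{main} uses only these two equations, so it still applies. The stationary points of the PLR algorithm are the solutions of
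\begin{equation}\label{stat}
\E[\eps(t+1,\hth)\,\phi(t,\hth)]=0 .
\end{equation}

\subsection{System in the model set}

The next statement is classical in substance. Its second part is the positive realness argument of \cite{Ljung77}.

\begin{proposition}
Suppose that the system is in the model set with $\theta\in D$, that $\E[w(t+1)\phi(t,\hth)]=0$ for all $\hth\in D$, and that $\Gamma=\E[\phi_E\phi_E^T]$ is positive definite. Then $\theta$ is the unique minimizer of $\E[\eps_E^2]$, and it solves \eqref{stat}. If moreover $\operatorname{Re}Q(e^{-i\omega},\theta)>0$ for all $\omega$, then \eqref{stat} has no other solution in $D$.
\end{proposition}

\begin{proof}
Put $\delta=\theta-\hth$. Theorem~\ref{main} gives $\eps_E=w+\delta^T\phi_E$ with $\phi_E=\phi(\cdot,\theta)$. Hence $\E[\eps_E^2]=\E[w^2]+\delta^T\Gamma\delta$. Also, \eqref{stat} holds at $\theta$ because $\eps(\cdot,\theta)=w$.

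Now put $d=\eps-w$. Then $Q(\hth)d=\delta^T\phi_E$ by \eqref{def}, and $\phi=\phi_E+Ld$ by \eqref{aff}. Therefore $\delta^T\phi=Q(\hth)d+\delta^TLd=Q(\theta)d$. If $\hth$ solves \eqref{stat}, the spectral representation of $d$ gives
\[
0=\delta^T\E[\eps\phi]=\E[d\cdot Q(\theta)d]\ \ge\ \E[d^2]\,\min_\omega\operatorname{Re}Q(e^{-i\omega},\theta).
\]
So $d=0$, hence $\delta^T\phi_E=0$, and $\delta=0$ because $\Gamma$ is positive definite.
\end{proof}

\subsection{An example outside the model set}

Take $G=q^{-1}+\frac23q^{-2}$ in open loop, with $u$ white, centered and of unit variance, and $v$ uncorrelated with $u$. Use the output error predictor $\wh y(t+1)=p\,\wh y(t)+b\,u(t)$ with $|p|<1$. Then
\[
\eps(t+1)=(1-b)u(t)+\tfrac23u(t-1)-p\,\wh y(t)+v(t+1).
\]
Since $\E[\wh y(t)u(t)]=0$, $\E[\wh y(t)u(t-1)]=b$ and $\E[\wh y^2]=b^2/(1-p^2)$, equation \eqref{stat} reads
\[
1-b=0,\qquad \frac23\,b-\frac{p\,b^2}{1-p^2}=0 .
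\]
Its only solution with $|p|<1$ is $(b,p)=(1,\frac12)$. On the other hand, Table~\ref{t2} gives
\[
\E[\eps_E^2]=\E[v^2]+(1-b)^2+\bigl(\tfrac23-p\bigr)^2+\tfrac49p^2,
\]
whose only stationary point is its minimizer $(b,p)=(1,\frac6{13})$. Thus Theorem~\ref{main} holds for this system, but the PLR limit model does not minimize $\E[\eps_E^2]$.

\section{Conclusion}

Under the assumptions of \cite{VB18}, the regressor is affine in the prediction error, and the equivalent prediction error is the residual obtained by feeding the regressor with the noise. The main theorem of \cite{VB18}, its filtered version and the uniqueness statement of \cite{VB26b} all follow from this one identity. The identity holds for biased models too, but for them the variance of $\eps_E$ is not in general an exact criterion for the PLR limit.

\begin{thebibliography}{9}

\bibitem{Landau} I.D. Landau, R. Lozano, M. M'Saad, A. Karimi, \emph{Adaptive Control}, second edition, Springer, 2011.

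\bibitem{Ljung77} L. Ljung, ``On positive real transfer functions and the convergence of some recursive schemes'', \emph{IEEE Transactions on Automatic Control}, \textbf{22}(4), 539--551, 1977.

\bibitem{Ljung} L. Ljung, \emph{System Identification: Theory for the User}, second edition, Prentice Hall, 1999.

\bibitem{VB18} B. Vau, H. Bourl\`es, ``Some remarks on the bias distribution analysis of discrete-time identification algorithms based on pseudo-linear regressions'', \emph{Systems and Control Letters}, \textbf{119}, 46--51, 2018. Numbering follows arXiv:1806.06895.

\bibitem{VB19} B. Vau, H. Bourl\`es, ``Pseudo-linear regression identification based on generalized orthonormal transfer functions: Convergence conditions and bias distribution analysis'', arXiv:1807.05592.

\bibitem{VB26a} B. Vau, H. Bourl\`es, ``On the bias distribution of pseudo-linear regression algorithms for recursive identification'', \emph{International Journal of Adaptive Control and Signal Processing}, 2026.

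\bibitem{VB26b} B. Vau, H. Bourl\`es, ``Connections between instrumental variable, pseudo-linear regression, and prediction error methods in terms of their minimized criteria'', arXiv:2611.22349, 2026.

\bibitem{WL} B. Wahlberg, L. Ljung, ``Design variables for bias distribution in transfer function estimation'', \emph{IEEE Transactions on Automatic Control}, \textbf{31}(2), 134--144, 1986.

\end{thebibliography}

\end{document}
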